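# Uniform Improvement of Best Subset Selection via Smoothed Information Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth approximations of AIC and BIC are usually judged by how well they reproduce best subset selection (BSS). We show that a suitable smoothing is strictly better than BSS. In the Gaussian linear model with known variance, for every nonzero design and every positive penalty constant, we give an explicit Lipschitz estimator whose exact prediction risk is below that of BSS at every mean. It returns the BSS fit whenever the best model wins by two units of the criterion. For full-rank designs with enough residual degrees of freedom, the variance in AIC or BIC may be replaced by its full-model estimate.

We then determine how much such an improvement can gain. With known variance, fixed $p$ and bounded variance inflation factors, the least maximum risk of an estimator that is nowhere worse than BIC selection is $\{1+o(1)\}\sigma^2\log n$. On orthogonal designs, the maximum risk of BIC selection is asymptotically $p$ times as large. A second explicit estimator attains the bound and keeps the oracle property.

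## 1. Introduction

Let a response $y=\mu+\xi\in\mathbb R^n$, with $\xi\sim N(0,\sigma^2I)$, be observed together with a fixed nonzero design $X=(x_1,\dots,x_p)$. Write $P_S$ for the orthogonal projection onto the span of $\{x_j:j\in S\}$. Best subset selection (BSS) solves
$$
\min_S\ \mathrm{IC}(S),\qquad \mathrm{IC}(S)=\|y-P_Sy\|^2+\lambda\sigma^2|S|, \tag{1.1}
$$
and reports the fit $\hat\mu=P_{\hat S}y$. The choices $\lambda=2$ and $\lambda=\log n$ give AIC and BIC. We compare estimators by the prediction risk $R(\delta,\mu)=E\|\delta(y)-\mu\|^2$. Except in Theorem 2, $\sigma$ is known and set to 1.

The fit $\hat\mu$ jumps when the selected model changes, and this instability is costly (Breiman, 1996). One remedy is to average models, for which there are sharp oracle inequalities (Leung and Barron, 2006; Dai et al., 2014). Another is to smooth the criterion. The MIC method of Su et al. (2016) writes the coefficients as $W\gamma$, where $W$ is a diagonal matrix of smoothed inclusion indicators, and replaces the model size by $\operatorname{tr}(W)$. Related criteria are studied by O'Neill and Burke (2021) and McInerney (2026).

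In the linear-model simulations of Su et al., MIC has a slightly smaller model error than the procedure it approximates. Neither an oracle inequality nor an oracle property can establish such a comparison. Is there a smoothing that beats BSS at every parameter value?

Decision theory gives only part of the answer. Admissible estimators of a normal mean are generalized Bayes, hence analytic (Brown, 1971), so BSS is inadmissible. This argument produces no better estimator, and an analytic estimator cannot select variables. Explicit improvements are known when Stein shrinkage is available between competing models. Sclove, Morris and Radhakrishnan (1972) treat a single preliminary test in dimension at least three. The closest result is that of Chen, Klusowski and Tan (2023), who improve on AIC and BIC selection among *nested* models whose dimensions differ by at least three. In (1.1) the models are not nested, and neighboring models differ by one variable. We know of no earlier explicit improvement of (1.1) for general designs.

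A second question concerns the size of the gain. Consistent selection makes the maximum risk diverge (Yang, 2005; Leeb and Pötscher, 2008). These results leave open how much of the risk of BIC selection can be removed without raising the risk anywhere.

This article answers both questions. First, we construct a Lipschitz estimator that improves strictly on BSS for every design, sample size, $\lambda>0$ and mean. Second, for fixed $p$, bounded variance inflation factors and $\lambda\to\infty$, we find an improvement that is best to first order on the scale $\|\mu\|\asymp\sqrt\lambda$. Suppose $\|\mu\|^2/\lambda\to s<\infty$. When $s<1$, every improvement of BSS has risk at least $\{s-o(1)\}\lambda$. Our second estimator attains this value, and its risk is only $O(\log\lambda)$ when $s>1$.

Section 2 describes the smoothing, and Section 3 states the risk properties. Section 4 works out the case of one predictor. Section 5 discusses limitations. All proofs are in the Appendix.

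## 2. Smoothing the Information Criterion

Let $d$ be the rank of $X$. Projecting $y$ and $\mu$ onto the column space changes neither differences of criterion values nor differences of risks between estimators valued in that space. We therefore regard $y$ and $\mu$ as vectors in $\mathbb R^d$, where $\min_S\mathrm{IC}(S)\le\lambda d$. Put
$$
B=\max\{1,\sqrt{\lambda d}\},\qquad \rho=\frac1{4B},\qquad L=\frac{25(d+2)B}{\rho}. \tag{2.1}
$$
Let $\mathcal W$ be the convex hull of the matrices $P_S$. The method has two steps. First solve
$$
\min_{W\in\mathcal W,\ \gamma\in\mathbb R^d}\ \|y-W\gamma\|^2+\lambda\operatorname{tr}(W)+(1-L^{-1})\,\gamma^TW(I-W)\gamma, \tag{2.2}
$$
and set $\bar\mu(y)=W\gamma$. All minimizers give the same fit. Then, with $U$ uniform on the ball of radius $\rho$ about the origin, report
$$
\tilde\mu(y)=\bar\mu(y)-E_U\{\bar\mu(y+U)-\hat\mu(y+U)\}. \tag{2.3}
$$

### 2.1 Relaxing the Hat Matrix

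The first two terms of (2.2) have the form of MIC, with $W$ now a free mixture of hat matrices. The third term vanishes at every projection, so restricting $W$ to the $P_S$ recovers (1.1). After $\gamma$ is minimized out, the problem is convex in $W$.

The relaxation extends to any lower semicontinuous penalty $\operatorname{pen}:\mathbb R^d\to[0,B^2]$ on the fitted values. Define
$$
C(y)=\min_m\{\|y-m\|^2+\operatorname{pen}(m)\},\qquad
\bar C(y)=\inf_Z E\{C(y+Z)+(L-1)\|Z\|^2\}, \tag{2.4}
$$
where $Z$ ranges over finitely supported random vectors with mean zero. Let $\hat\mu(y)$ be a minimizing $m$, and let $\bar\mu=y-\nabla\bar C/2$. BSS is the case $\operatorname{pen}(m)=\lambda\min\{|S|:P_Sm=m\}$, and Lemma 1 shows that the two definitions of $\bar\mu$ then agree.

Other cases include preliminary tests and selection from any finite list of subspaces that contains the full space. For full-rank designs, the class also includes the global minimizers of known-variance MIC, SCAD and MCP.

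The operation (2.4) is known in convex analysis. It is a compensated convex transform (Zhang, 2008), related to the regularization of Lasry and Lions (1986). The last term of (2.2) plays the role of the variance term in $Q$-aggregation (Dai et al., 2014).

### 2.2 Local Recentering

Relaxation alone is not enough. With one predictor, no shrinkage rule improves on BSS.

**Proposition 1.** *Let $p=d=1$ and $\lambda>0$. Suppose $\delta(y)=w(y)y$ with $0\le w\le1$, and $R(\delta,\mu)\le R(\hat\mu,\mu)$ for all $\mu$. Then $\delta=\hat\mu$ almost everywhere.*

In this case the proposition rules out every unit dent penalty and every average of the two fits with nonnegative weights. To see what (2.3) adds, put
$$
D=(C-\bar C)/2\ge0,\qquad G(y)=E_UD(y+U).
$$
Then, almost everywhere,
$$
\hat\mu=\bar\mu-\nabla D,\qquad \tilde\mu=\bar\mu-\nabla G. \tag{2.5}
$$
Replacing a jump by a steep ramp helps when $\mu$ is near the jump, but can hurt when $\mu$ is far away. The term $G$ restores what was removed from the criterion and spreads it over a wider set. From a distant $\mu$, the Gaussian tail reaches this wider set first, which reverses the sign of the effect.

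A local perturbation near a singularity was also the device by which Shao and Strawderman (1994) improved the positive-part James–Stein estimator.

## 3. Risk Properties

### 3.1 Uniform Improvement by $\tilde\mu$

**Theorem 1.** *Let $B\ge1$, let $\operatorname{pen}:\mathbb R^d\to[0,B^2]$ be lower semicontinuous, and take $\rho$ and $L$ as in (2.1).*

*(i) The estimator $\tilde\mu$ is $2L$-Lipschitz, and for every $\mu$,*
$$
R(\tilde\mu,\mu)\le R(\hat\mu,\mu)-E\|\bar\mu-\hat\mu\|^2 .
$$
*Thus the improvement is strict at every $\mu$, unless $\hat\mu$ equals an $L$-Lipschitz map almost everywhere.*

*(ii) For BSS with any nonzero design and any $\lambda>0$, we have $R(\tilde\mu,\mu)<R(\hat\mu,\mu)$ for every $\mu$.*

*(iii) For BSS, $\tilde\mu(y)=\hat\mu(y)$ whenever $\mathrm{IC}(T)\ge \mathrm{IC}(\hat S)+2$ for all $T$ with $P_T\ne P_{\hat S}$.*

The theorem allows $p>n$, exact collinearity and a mean outside the column space.

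For the rest of this section, assume that $X$ has full column rank and columns of unit length, that $\mu=X\beta$, and that $\lambda\ge1$. Let
$$
v=\max_j\{(X^TX)^{-1}\}_{jj},\qquad M=100\,p\lambda v .
$$
Here $v$ is the largest variance inflation factor. Write $\tilde\mu_\lambda$ when the penalty constant needs to be displayed.

**Theorem 2.** *Let $\sigma$ be unknown, and let $\hat\sigma^2$ be the full-model residual mean square. Let $\hat\mu$ be the fit from (1.1) with $\hat\sigma^2$ in place of $\sigma^2$. If*
$$
n-p\ \ge\ 1100\,p(p+2)\lambda+14\,p\log M,
$$
*then $(\hat\sigma/2)\,\tilde\mu_{4\lambda}(2y/\hat\sigma)$ has strictly smaller risk than $\hat\mu$ for all $\beta$ and all $\sigma>0$.*

### 3.2 The Largest Possible Improvement

The gain in Theorem 1 arises near the set $\mathcal T$ of responses at which (1.1) has more than one minimizer. We now move part of that gain into the interior of the selection regions. There it pays for a correction that removes most of the bias of BSS. Put
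$$
c=\sqrt\lambda,\qquad b^2=50\,p\log M,\qquad \operatorname{cl}(s)=\min\{1,\max(s,0)\}.
$$

For $y\notin\mathcal T$, let $S$ be the selected model, $r=y-P_Sy$ and $q=p-|S|$. For $j\in S$, let $u_j$ be the unit vector along $(I-P_{S\setminus j})x_j$, so that $t_j=u_j^Ty$ is the usual $z$-statistic. Define
$$
h_1=\sum_{j\in S}\operatorname{sgn}(t_j)\,(M+1-|t_j|)_+^2\,u_j .
$$
If $\|r\|\le c+1$, set $h_2=0$. Otherwise let $e$ be the unit vector along $(I-P_S)x_j$ for the first $j\notin S$. Write $r=ae+z$ with $z\perp e$, and set
$$
h_2=-\operatorname{cl}(\|r\|-c-1)\,\|z\|^{3-q}\,a\left(e-\frac{az}{\|z\|^2}\right).
$$
Both fields are orthogonal to the residual and have nonpositive divergence. A small multiple of their sum therefore lowers Stein's risk estimate within each selection region. Cut the sum off near $\mathcal T$:
$$
h=M^{-9}\zeta\,(h_1+h_2),\qquad \zeta=\operatorname{cl}\{2M^3\operatorname{dist}(y,\mathcal T)-1\},
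$$
with $h=0$ on $\mathcal T$. Let $\mu^\dagger=\tilde\mu+h$.

The last step is a limited translation in the sense of Efron and Morris (1971). Let $\Delta(y)$ be the distance from $y$ to
$$
\mathcal B=\{X\beta:\ \beta_j=0\text{ or }|\beta_j|\ge M\text{ for each }j\}.
$$
Let $\Pi_y$ be the projection onto the ball of radius $b$ about $y$. Define
$$
\check\mu=(1-\eta)\mu^\dagger+\eta\,\Pi_y\mu^\dagger,\qquad \eta=\operatorname{cl}\{\Delta(y)-c-2-b/2\}. \tag{3.1}
$$

**Theorem 3.** *For every full-rank design with unit columns and every $\lambda\ge1$, the estimator $\check\mu$ is Lipschitz and satisfies the following, for $\mu=X\beta$.*

*(i) $R(\check\mu,\mu)<R(\hat\mu,\mu)$ for every $\mu$.*

*(ii) $R(\check\mu,\mu)\le5b^2$ whenever $\Delta(\mu)\ge\sqrt\lambda+2b$.*

*(iii) $\sup_\mu R(\check\mu,\mu)\le(\sqrt\lambda+3b)^2$.*

The next theorem shows that this gain is maximal to first order. Its lower bound uses the standard two-point argument for superefficient estimators; see Brown and Low (1996).

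**Theorem 4.** *Fix $p$, and let $\lambda\to\infty$ along full-rank designs with unit columns and bounded $v$. Let $\delta$ be any sequence of estimators with $R(\delta,0)\le R(\hat\mu,0)$, and let $\mu=X\beta$.*

*(i) If $\|\mu\|^2/\lambda\to s<1$, then $\liminf R(\delta,\mu)/\lambda\ge s$ and $R(\check\mu,\mu)/\lambda\to s$.*

*(ii) If $\|\mu\|^2/\lambda\to s\in(1,\infty)$, then $R(\check\mu,\mu)=O(\log\lambda)$.*

*(iii) Among estimators whose risk is nowhere above that of BSS, the least maximum risk is $\{1+o(1)\}\lambda$, and $\check\mu$ attains it to this order.*

*(iv) If $\beta$ has support $S_0$ and $\min_{j\in S_0}|\beta_j|/\lambda\to\infty$, then $\check\mu=\tilde\mu=P_{S_0}y$ with probability tending to one.*

With unit columns, fixed nonzero effects have $|\beta_j|\asymp\sqrt n$. Hence (iv) gives the usual oracle property when $\lambda=\log n$.

For comparison, take orthonormal columns and $\beta=\sqrt\lambda\,\theta$, with no $|\theta_j|$ equal to 1. BSS is then hard thresholding, and
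$$
R(\hat\mu,\mu)/\lambda\to\sum_j\theta_j^2\,1\{|\theta_j|<1\}.
$$
Its maximum risk is $\{1+o(1)\}p\lambda$. For example, with $p=4$ and every $\theta_j=0.9$, BIC selection has risk asymptotic to $3.24\log n$. The estimator $\check\mu$ has risk $O(\log\log n)$ there, and it is also better at every other mean.

## 4. An Example in Closed Form

Let $p=1$ and $c=\sqrt\lambda\ge1$, so that $\hat\mu=y\,1\{|y|>c\}$ is the classical pre-test estimator. Here $\rho=1/(4c)$ and $L=300c^2$. Put $c_-=c(1-1/L)^{1/2}$ and $c_+=c(1-1/L)^{-1/2}$.

The relaxed fit $\bar\mu$ is zero for $|y|\le c_-$, equals $y$ for $|y|\ge c_+$, and is linear with slope $L$ in between. This is the firm thresholding rule of Gao and Bruce (1997). Moreover,
$$
D(y)=\begin{cases}
L(|y|-c_-)^2/2,& c_-\le|y|\le c,\\
(L-1)(c_+-|y|)^2/2,& c\le|y|\le c_+,\\
0,&\text{otherwise},
\end{cases}
$$
and
$$
\tilde\mu(y)=\bar\mu(y)+2c\{D(y-\rho)-D(y+\rho)\}.
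$$
Thus $\tilde\mu$ has a small dip just before the ramp and a small overshoot just after it. It leaves the interval between 0 and $y$, as Proposition 1 requires. Risks add over coordinates, so this formula also improves on BSS for any orthonormal design, with constants that do not depend on $p$.

## 5. Discussion

In the Gaussian linear model with known variance, the discontinuity of BSS can always be removed while lowering the risk everywhere and keeping the selected model whenever it wins clearly. In fixed dimension with bounded variance inflation, the unavoidable maximum risk of an improvement of BIC selection is, to first order, a single $\log n$.

The results have limits. The constants were chosen to shorten the proofs. The gain of $\tilde\mu$ can be numerically small, and the bounds in Theorem 3(ii)–(iii) are informative only for large $\lambda$. Both estimators call BSS, so neither saves computation. Neither is admissible, since neither is analytic.

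Two extensions remain open. Theorem 2 treats a plug-in variance, and does not cover the criterion $n\log\mathrm{RSS}+\lambda|S|$. Also, the proofs use Gaussian integration by parts, so they do not give exact domination in other generalized linear models.

## APPENDIX: PROOFS

Write $\phi$ for the standard normal density in the relevant dimension. We use the identity of Stein (1981) in the following form. If $f$ is a Lipschitz function, $V$ is a Lipschitz vector field and $\xi=y-\mu\sim N(0,I)$, then
$$
E\langle\nabla f,V\rangle=E\big[f\,\{\langle\xi,V\rangle-\operatorname{div}V\}\big]. \tag{A.1}
$$

### A. Proof of Theorem 1

**Lemma 1.** *Let $B>0$ and $L>1$, and let the penalty in (2.4) take values in $[0,B^2]$.*

*(a) The map $\bar\mu$ is well defined and $L$-Lipschitz. Also $\|\hat\mu-y\|\le B$ and $\|\bar\mu-y\|\le B$.*

*(b) The function $D$ is nonnegative and $2B$-Lipschitz, and (2.5) holds. Almost everywhere on $\{D>0\}$, $\operatorname{div}\bar\mu\ge L$.*

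*(c) For BSS, $\bar\mu=W\gamma$ at every minimizer of (2.2).*

*Proof.* The function $\psi=(\|y\|^2-C)/2$ is a maximum of affine functions, and $\hat\mu(y)$ is a subgradient. Hence $\hat\mu=\nabla\psi$ almost everywhere. Taking $m=y$ in (2.4) gives $\|\hat\mu-y\|\le B$, so $C/2$ is $B$-Lipschitz. By (2.4), $\bar C/2$ is also $B$-Lipschitz, and $0\le\bar C\le C$.

Put $\bar\psi=(\|y\|^2-\bar C)/2$, so that $D=\bar\psi-\psi$. Then
$$
\bar\psi(y)=\sup_ZE\{\psi(y+Z)-L\|Z\|^2/2\}, \tag{A.2}
$$
which is convex. The same formula shows that $\bar f=L\|y\|^2/2-\bar\psi$ is the convex envelope of $f=L\|y\|^2/2-\psi$. Since both $\bar\psi$ and $\bar f$ are convex, $\bar\psi$ is differentiable with $L$-Lipschitz gradient $\bar\mu$. This proves (a) and the first sentence of (b).

Let $y$ be a point with $D(y)>0$ at which $\bar\psi$ is twice differentiable. Its Hessian has eigenvalues in $[0,L]$. Suppose all are below $L$. Then the Hessian of $\bar f$ is positive definite. By convexity, for some $\alpha>0$ and all $z$,
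$$
f(y+z)\ge\bar f(y+z)\ge\bar f(y)+\langle\nabla\bar f(y),z\rangle+\alpha\min(\|z\|^2,\|z\|).
$$
Since $f$ is continuous and $f(y)>\bar f(y)$, it exceeds this tangent plane everywhere by a fixed positive amount. Its convex envelope must do the same, a contradiction. Thus one eigenvalue equals $L$, which proves (b).

For BSS, $f$ is the minimum of the convex functions
$$
f_S(y)=\tfrac12y^T(LI-P_S)y+\tfrac\lambda2\operatorname{tr}P_S .
$$
So $\bar f(y)$ is the minimum of $\sum w_Sf_S(y_S)$ over probability weights $w_S$ and points with $\sum w_Sy_S=y$. For fixed weights, the optimum makes $(LI-P_S)y_S$ independent of $S$. Put $W=\sum w_SP_S$ and use $(LI-P_S)^{-1}=\{(L-1)I+P_S\}/\{L(L-1)\}$. This gives
$$
2\bar\psi(y)=\max_{W\in\mathcal W}\{y^TH_Wy-\lambda\operatorname{tr}W\},\qquad H_W=LW\{(L-1)I+W\}^{-1}.
$$
As $\bar\psi$ is differentiable, $\bar\mu(y)=H_Wy$ for every maximizing $W$. Minimizing (2.2) over $\gamma$ gives $W\gamma=H_Wy$ and the value $\|y\|^2-y^TH_Wy+\lambda\operatorname{tr}W$. This proves (c). $\square$

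The next lemma is the main inequality. It allows an extra field $h$ for use in Theorem 3.

**Lemma 2.** *In the setting of Lemma 1, let $0<\rho\le B$, $K=(d+2)B/\rho$ and $L=25K$. Let $h$ be Lipschitz, with $\|h\|\le B$ and $\operatorname{div}h\ge-K$. Then*
$$
R(\tilde\mu+h,\mu)-R(\hat\mu+h,\mu)\le-E\|\nabla D\|^2+E\{D(y)\,k(\|\xi\|)\} \tag{A.3}
$$
*for a function $k$ with the following properties.*

*(a) If $B\rho\le1/4$, then $k(t)\le-2K$ for all $t\ge0$.*

*(b) If $B\rho>1/4$, then $k(t)\le0$ for $t\ge12B\sqrt{d+2}$.*

*Proof.* Put $g=\bar\mu+h-y$, so that $\|g\|\le2B$. By (2.5), the left side of (A.3) equals
$$
-E\|\nabla D\|^2+2E\langle\nabla D,\xi+g\rangle+E\{\|\nabla G\|^2-2\langle\nabla G,\xi+g\rangle\}. \tag{A.4}
$$
By (A.1) and Lemma 1(b), the middle term is at most
$$
E\big[D\,\{2\|\xi\|^2+4B\|\xi\|-48K\}\big].
$$
Since $\|\nabla G\|\le2B$, the last term is at most
$$
6B\,E\|\nabla G\|-2E\{G\,(\|\xi\|^2-d)\}.
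$$

Let $V_\rho$ be the volume of the ball of radius $\rho$. Because $D\ge0$,
$$
\|\nabla G(y)\|\le V_\rho^{-1}\int_{\|z\|=\rho}D(y+z)\,dA(z).
$$
The divergence theorem, applied to $z\mapsto z\,\phi(u+z)/\rho$, gives
$$
\int_{\|z\|=\rho}\phi(u+z)\,dA(z)\le\int_{\|z\|\le\rho}(d/\rho+\|u+z\|)\,\phi(u+z)\,dz .
$$
By Fubini's theorem, $E\|\nabla G\|\le E\{G\,(d/\rho+\|\xi\|)\}$. The last term of (A.4) is therefore at most $-E\{G\,Q(\xi)\}$, where
$$
Q(u)=2\|u\|^2-6B\|u\|-2d-6dB/\rho .
$$

Now $E\{G\,Q(\xi)\}=\int D(\mu+u)\,E_U\{Q(u+U)\phi(u+U)\}\,du$. For $\|u\|=t$, the condition $\rho\le B$ gives
$$
Q(u+U)\ge m(t):=2t^2-10Bt-6B\rho-8dB/\rho .
$$
Hence (A.3) holds with
$$
k(t)=2t^2+4Bt-48K-m(t)\kappa(t),\qquad \kappa(t)=E_U\exp\{-\langle u,U\rangle-\|U\|^2/2\}.
$$

Put $s=\rho t/\sqrt{d+2}$. The odd moments of $\langle u,U\rangle$ vanish, and its $2j$-th moment is
$$
\frac{(\rho t)^{2j}(2j-1)!!}{(d+2)(d+4)\cdots(d+2j)}\in\big[s^{2j},\,(2j-1)!!\,s^{2j}\big].
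$$
Consequently
$$
e^{-\rho^2/2}\cosh s\le\kappa\le e^{s^2/2}. \tag{A.5}
$$

*Part (a).* Put $x=t^2/K$. Then $s^2=B\rho x\le x/4$, $\rho^2\le B\rho\le1/4$ and $Bt=Ks/\sqrt{d+2}\le0.6Ks$. Thus $m(t)\ge Km_0$, where
$$
m_0=2x-6s-8\ge2x-3\sqrt x-8 ,
$$
and so
$$
k/K\le(1-\kappa)m_0+9s-40 .
$$
There are three cases.

- If $x\le16$ and $m_0\ge0$, then $s\le2$, $m_0\le24$ and $1-\kappa\le1/8$. Hence $k/K\le3+18-40$.
- If $m_0<0$, then $x<9$, $s\le2$, $m_0\ge-9.125$ and $\kappa\le e^{9/8}<3.1$. Hence $k/K\le20+18-40$.
- If $x>16$, then $m_0\ge12$ and $\rho^2\le s^2/16$. By (A.5), $\kappa\ge1-\rho^2/2+7s^2/16\ge1+0.4s^2$. Hence $k/K\le-4.8s^2+9s-40<-35$.

*Part (b).* Here $Bt\le t^2/20$ and $6B\rho+8dB/\rho\le32(d+2)B^2\le t^2/4$. So $m(t)\ge t^2$. Also $s\ge12B\rho$ and $\rho^2\le B\rho$, so (A.5) gives $\kappa\ge e^{11.5B\rho}/2>3$. Since $2t^2+4Bt\le3t^2$, we obtain $k\le0$. $\square$

*Proof of Theorem 1(i).* The risk inequality is Lemma 2(a) with $h=0$. Translating the uniform density on the ball by $z$ changes it by at most $d\|z\|/\rho$ in $L^1$. Hence $\nabla G$ is Lipschitz with constant $2Bd/\rho\le L$, and $\tilde\mu$ is $2L$-Lipschitz. Strictness follows because the Gaussian density is positive.

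*Proof of (ii).* The BSS fit is zero near the origin and nonzero for $\|y\|>B$. When it is nonzero, its norm is at least $\sqrt\lambda$. It therefore cannot equal a continuous map almost everywhere.

*Proof of (iii).* Let $S=\hat S(y)$, and put $a_T=\mathrm{IC}(T)^{1/2}$, a 1-Lipschitz function of the response. For $P_T\ne P_S$, at $y$ we have
$$
a_T-a_S\ge\sqrt{B^2+2}-B\ge0.73/B .
$$
At any $y'$ within distance $\rho$ of $y$, it follows that $a_T-a_S\ge0.23/B$. So $S$ is still optimal and $a_S\le B$. Hence
$$
a_T+a_S\le(1+9B^2)(a_T-a_S)\le(L-1)(a_T-a_S),
$$
and therefore, at $y'$,
$$
\mathrm{IC}(T)-\mathrm{IC}(S)\ge\frac{(a_T+a_S)^2}{L-1}\ge\frac{\|P_Ty'-P_Sy'\|^2}{L-1}.
$$
The outer inequality is trivial when $P_T=P_S$. Put $\psi_T(y)=(\|P_Ty\|^2-\lambda|T|)/2$. By Young's inequality, for all $T$ and $z$,
$$
\psi_T(y'+z)\le\psi_T(y')+\langle P_Ty',z\rangle+\tfrac12\|z\|^2\le\psi(y')+\langle P_Sy',z\rangle+\tfrac L2\|z\|^2 .
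$$
Since $\psi=\max_T\psi_T$, (A.2) gives $D(y')=0$. Thus $\bar\mu=\hat\mu$ on the open ball of radius $\rho$ about $y$, and $\tilde\mu(y)=\hat\mu(y)$. $\square$

### B. Proof of Theorem 2

We repeatedly use the inequality $|\beta_j|\le\sqrt v\,\|X\beta\|$, which holds for every vector $\beta$. The following lemma is also needed for Theorem 3.

**Lemma 3.** *Consider BSS with penalty $\lambda\tau^2$ per variable, where $1/2\le\tau\le2$. Let $B=\tau\sqrt{p\lambda}$ and $1<L=25K\le400p(p+2)\lambda$. Then $2KD\ge M^{-2}$ at every point within distance $M^{-3}$ of a tie.*

*Proof.* Let $S\ne S'$ both be optimal at $y_0$, and suppose $j\in S\setminus S'$. Deleting $j$ from $S$ does not lower the criterion, so $t_j^2\ge\lambda\tau^2$. The coefficient of $x_j$ in $P_Sy_0$ has absolute value at least $|t_j|$. Hence $J=P_Sy_0-P_{S'}y_0$ satisfies $\|J\|^2\ge\lambda\tau^2/v$.

Both fits are subgradients of $\psi$ at $y_0$. Taking $Z=\pm J/(2L)$ with equal probabilities in (A.2) gives
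$$
D(y_0)\ge\frac{\|J\|^2}{8L}\ge\frac{\lambda\tau^2}{8Lv}.
$$
The function $D$ is $2B$-Lipschitz, and $32BLv/(\lambda\tau^2)\le76800p^3\lambda v\le M^3$. So at least half of this lower bound holds within distance $M^{-3}$ of $y_0$. There $2KD\ge\lambda\tau^2/(200v)\ge M^{-2}$. $\square$

*Proof of Theorem 2.* By scale equivariance, take $\sigma=1$. Put $\nu=n-p$ and $\tau=\hat\sigma$. Then $\nu\tau^2\sim\chi^2_\nu$, independently of the projected response. Given $\tau$, the estimator is (2.3) with
$$
B=\tau\sqrt{p\lambda},\qquad \rho=\frac{\tau}{16\sqrt{p\lambda}},\qquad L=400p(p+2)\lambda .
$$
Thus $B\rho=\tau^2/16$, and Lemma 2(a) applies whenever $\tau\le2$.

Let $\mathcal H$ be the union of the proper submodel spaces. Put
$$
\ell=\operatorname{dist}(\mu,\mathcal H),\qquad A=\sqrt{p(p+2)\lambda},\qquad \tau_*=\max\{2,\ell/(14A)\}.
$$

*The possible loss.* Suppose $D(y)>0$. The proof of Theorem 1(iii), in units of $\tau/2$, shows that two models have criterion values within $\tau^2/2$ of the minimum. One of them is proper, so $\operatorname{dist}(y,\mathcal H)\le2B$ and $\|\xi\|\ge\ell-2B$.

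If $2<\tau\le\tau_*$, then $\ell-2B\ge12B\sqrt{p+2}$. By Lemma 2(b), the conditional risk does not increase. If $\tau>\tau_*$, the conditional risk of the new estimator is at most $(3B+\sqrt p)^2\le16p\lambda\tau^2$. Since $E(\tau^2e^{\nu\tau^2/4})=2^{1+\nu/2}$ and $\tau_*\ge2$, the total increase is at most
$$
16p\lambda\,E(\tau^2;\tau>\tau_*)\le32p\lambda\,e^{-\nu\tau_*^2/8}. \tag{B.1}
$$

*The gain.* By Chebyshev's inequality, $1/2\le\tau\le2$ with probability at least $1/2$. For such $\tau$, there is a tie within distance $\ell+2B$ of $\mu$. To see this, start at a nearest point of $\mathcal H$, where any optimal $S$ is proper. Move a distance $2B$ in a direction orthogonal to that model and having nonnegative inner product with its residual. At the endpoint $\mathrm{IC}(S)>B^2$, so $S$ is no longer optimal and the segment contains a tie.

The ball of radius $M^{-3}$ about this tie lies within distance $16A\tau_*$ of $\mu$. It contains a cube of side $2M^{-3}/\sqrt p$, so its probability is at least $M^{-4p}e^{-128A^2\tau_*^2}$. By Lemmas 2(a) and 3, the total decrease is at least
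$$
\tfrac12M^{-2-4p}e^{-128A^2\tau_*^2}. \tag{B.2}
$$
The assumption on $\nu$ gives $\tau_*^2(\nu/8-128A^2)>7p\log M$. Since $64p\lambda\le M$, (B.2) exceeds (B.1). $\square$

### C. Proof of Theorem 3

*Step 1: the two fields.* Work in an open region where $S$ is the unique minimizer. Comparing $S$ with the models obtained by deleting or adding one variable gives $|t_j|\ge c\ge1$ and $|a|\le c$. Also $\|r\|\le B$.

Each $u_j$ lies in the selected model, so $h_1\perp r$. Direct differentiation gives
$$
\operatorname{div}h_1=-\omega_1,\qquad \omega_1=2\sum_{j\in S}(M+1-|t_j|)_+\le2pM,\qquad \|h_1\|\le M\omega_1 .
$$

Where $\|r\|>c+1$, we have $q\ge2$ and $1\le\|z\|\le B$. There put
$$
V=e-az/\|z\|^2,\qquad \omega_2=\operatorname{cl}(\|r\|-c-1)\|z\|^{3-q},
$$
and put $\omega_2=0$ elsewhere. The field $V$ is orthogonal to $r$, so $\|r\|$ has zero derivative along $V$, while $a$ has derivative 1. As $z$ ranges over a space of dimension $q-1$,
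$$
\operatorname{div}V=-(q-3)a/\|z\|^2,\qquad \langle V,\nabla\|z\|^{3-q}\rangle=(q-3)a\|z\|^{1-q}.
$$
Thus $\omega_2V$ is divergence free. It follows that $h_2=-a\omega_2V$ satisfies
$$
h_2\perp r,\qquad\operatorname{div}h_2=-\omega_2,\qquad\|h_2\|\le2\lambda\omega_2,\qquad\omega_2\le B .
$$

With $\omega=\omega_1+\omega_2$, we obtain $\|h_1+h_2\|\le M\omega$ and $\omega\le M^2$. Furthermore,
$$
\omega\ge M^{-p}\quad\text{whenever }\Delta(y)>c+2 . \tag{C.1}
$$
Indeed, if $\hat\mu\in\mathcal B$, then $\|r\|>c+2$ and $\omega_2\ge B^{-p}$. Otherwise some selected coefficient has absolute value below $M$. Its statistic has $|t_j|<M$, so $\omega_1\ge2$.

*Step 2: spreading the gain.* The fields have bounded derivatives within each selection region, and $\zeta$ vanishes near $\mathcal T$. So $h$ is Lipschitz.

Let $\mathcal T^+$ be the set of points within distance $M^{-3}$ of $\mathcal T$. The gradient of $\zeta$ vanishes off $\mathcal T^+$ and has norm at most $2M^3$. Step 1 gives
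$$
\|h\|^2\le M^{-9}\zeta\omega,\qquad \big|\operatorname{div}h+M^{-9}\zeta\omega\big|\le2M^{-3}1_{\mathcal T^+}.
$$
In particular, $h$ satisfies the conditions of Lemma 2. Since $\hat\mu-\mu=\xi-r$ and $h\perp r$, (A.1) yields
$$
R(\hat\mu+h,\mu)-R(\hat\mu,\mu)=E(\|h\|^2+2\operatorname{div}h)\le-M^{-9}E(\zeta\omega)+4M^{-3}P(y\in\mathcal T^+).
$$
By Lemmas 2(a) and 3, and because $E\|\nabla D\|^2>0$,
$$
R(\mu^\dagger,\mu)-R(\hat\mu+h,\mu)<-M^{-2}P(y\in\mathcal T^+).
$$
Add these inequalities. Off $\mathcal T^+$ we have $\zeta=1$, so (C.1) gives
$$
R(\mu^\dagger,\mu)<R(\hat\mu,\mu)-M^{-10p}P\{\Delta(y)>c+2\}. \tag{C.2}
$$

*Step 3: the cost of limited translation.* If $\|\xi\|\le b$, then $\mu$ lies in the ball onto which $\Pi_y$ projects. In that case (3.1) does not increase the loss. In all cases $\check\mu$ lies on the segment from $\mu^\dagger$ to $y$, so the loss increases by at most $\|\xi\|^2$. Hence
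$$
R(\check\mu,\mu)-R(\mu^\dagger,\mu)\le E\{\|\xi\|^2;\ \|\xi\|>b,\ \Delta(y)>c+2+b/2\}.
$$
Use polar coordinates about $\mu$, and replace the radius $t>b$ by $t'=t-b/2$. Since $\Delta$ is 1-Lipschitz, the new point has $\Delta>c+2$. Also
$$
t^{p+1}e^{-t^2/2}\le2^{p+1}t'^2e^{-bt'/2}\cdot t'^{\,p-1}e^{-t'^2/2}\le2^{p-1}b^2e^{-b^2/4}\cdot t'^{\,p-1}e^{-t'^2/2}.
$$
We have $2^{p-1}\le M^{p/2}$, $b^2\le M^2$ and $e^{-b^2/4}=M^{-12.5p}$. The increase in risk is therefore at most $M^{-10p}P\{\Delta(y)>c+2\}$. Together with (C.2), this proves (i).

The maps $\eta$ and $\mu^\dagger-y$ are bounded and Lipschitz, so $\check\mu$ is Lipschitz.

*Step 4: the risk bounds.* The same polar calculation gives $E(\|\xi\|^2;\|\xi\|>b)\le M^{-10p}$. Both $\hat\mu$ and $\check\mu$ lie within $4B$ of $y$. On $\{\|\xi\|>b\}$ their losses are at most $M\|\xi\|^2$, so this event contributes less than 1 to either risk. It remains to consider $\|\xi\|\le b$.

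Suppose $\Delta(\mu)\ge c+2b$. Since $b>15$, we have $\eta=1$, and the loss of $\check\mu$ is at most $4b^2$. This proves (ii).

Suppose instead that $\Delta(\mu)<c+2b$, and let $X\beta^\circ$ be a nearest point of $\mathcal B$. Then
$$
\sqrt v\,\|\hat\mu-X\beta^\circ\|\le\sqrt v\,(B+c+3b)\le0.2\sqrt M+3\sqrt{M\log M/2}<M .
$$
So $\hat S$ contains the support of $\beta^\circ$. Consequently
$$
\|\hat\mu-\mu\|^2=\|(I-P_{\hat S})\mu\|^2+\|P_{\hat S}\xi\|^2\le\Delta(\mu)^2+\|\xi\|^2 .
$$
By (i), $R(\check\mu,\mu)\le(c+2b)^2+p+1$. Both this bound and $5b^2$ are at most $(c+3b)^2$, which proves (iii). $\square$

### D. Proof of Theorem 4

(i) BSS returns zero when $\|y\|<c$, and $\|\hat\mu\|\le\|y\|$. Therefore
$$
P_0(\|\delta\|>1)\le R(\hat\mu,0)\le E(\|\xi\|^2;\|\xi\|\ge c)=e^{-\lambda/2+o(\lambda)} .
$$
Let $\Lambda=dP_\mu/dP_0$. Under $P_\mu$, $\lambda^{-1}\log\Lambda\to s/2$ in probability. Hence
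$$
P_\mu(\|\delta\|>1)\le P_\mu\{\Lambda>e^{(1+s)\lambda/4}\}+e^{(1+s)\lambda/4}P_0(\|\delta\|>1)\to0 .
$$
So $R(\delta,\mu)\ge\{1-o(1)\}(\|\mu\|-1)_+^2$. This applies to $\check\mu$, which also satisfies $R(\check\mu,\mu)\le R(\hat\mu,\mu)\le\|\mu\|^2+p$.

(ii) Nonzero points of $\mathcal B$ have norm at least $M/\sqrt v\ge100\lambda$, and $b^2=O(\log\lambda)$. Eventually $\Delta(\mu)=\|\mu\|\ge c+2b$, and Theorem 3(ii) applies.

(iii) Let $s\uparrow1$ in (i) for the lower bound. The upper bound is Theorem 3(i) and (iii).

(iv) Work on the event $\|\xi\|\le c/2$, whose probability tends to one, and take $\lambda$ large. Every proper superset of $S_0$ has criterion value at least $\mathrm{IC}(S_0)+3\lambda/4$. A model omitting $j\in S_0$ has residual norm at least $|\beta_j|/\sqrt v-c/2$, which is of larger order than $\lambda$. So $S_0$ wins by at least 2, and $\tilde\mu=P_{S_0}y$ by Theorem 1(iii).

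The same lower bound holds for each $|t_j|$, so $h_1=0$. Finally, $\|r\|\le c/2$ and $\Delta(y)\le c/2$, so $h_2=0$ and $\eta=0$. $\square$

### E. Proof of Proposition 1

Put $c=\sqrt\lambda$, and let $a(\mu)=E\delta-\mu$ be the bias. For $\mu\ge c$, the information inequality gives
$$
a^2+(1+a')^2\le R(\hat\mu,\mu)\le1+\epsilon(\mu),\qquad\epsilon(\mu)=2c\mu^2\phi(\mu-c).
$$
Thus $a$ is bounded on $[c,\infty)$, and $2a'\le\epsilon-a^2$. Integrating shows that $a^2$ is integrable on $[c,\infty)$, so $a\to0$ along a sequence tending to infinity. Integrating up to that sequence gives $-2a(\mu)\le\int_\mu^\infty\epsilon$.

On the other hand,
$$
-a(\mu)=E\{(1-w)y\}\ge E\{(1-w)y;\ y>c\}-E(|y|;\ y<0).
$$
Hence $E\{(1-w)y;\ y>c\}=O\{\mu^2\phi(\mu-c)\}$ as $\mu\to\infty$. If $w<1$ on a subset of $(c,\infty)$ of positive measure, this expectation divided by $\phi(\mu-c)$ would grow exponentially. So $w=1$ almost everywhere on $(c,\infty)$, and likewise on $(-\infty,-c)$. The risk inequality at $\mu=0$ now forces $w=0$ almost everywhere on $(-c,c)$. $\square$

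## References

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* 24, 2350–2383.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* 8, 302–327.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. *J. Amer. Statist. Assoc.* 66, 807–815.

Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. *Statist. Sinica* 7, 855–874.

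Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 257–266.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 3396–3410.

McInerney, A. (2026). Smooth information criterion for variable selection in generalised linear models. arXiv:2609.30174.

O'Neill, M. and Burke, K. (2021). Variable selection using a smooth information criterion for distributional regression models. arXiv:2110.02643.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43, 1481–1490.

Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James–Stein positive-part estimator. *Ann. Statist.* 22, 1517–1538.

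Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Su, X., Fan, J., Levine, R. A., Nunn, M. E. and Tsai, C.-L. (2016). Sparse estimation of generalized linear models (GLM) via approximated information criteria. arXiv preprint.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92, 937–950.

Zhang, K. (2008). Compensated convexity and its applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 25, 743–771.
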